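\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem} \newtheorem{example}{Example}
\newtheorem{lemma}{Lemma} \newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Covering Codes for Convex Families and the Dimension of Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game declares each coalition of $n$ players winning or losing, and its dimension is the least number of weighted games whose intersection it is. Olsen bounded the dimension by the number of Hamming balls of radius $1$ needed to cover the maximal losing coalitions, and asked whether this family is cheaper to cover than the whole cube. We answer the question in a general form. A family is convex if it contains every coalition lying between two of its members. Let $M=\binom{n}{\lfloor n/2\rfloor}$ and let $V$ be the size of a ball of radius $r$. For all $1\le r\le n$, we show that every convex family $E$ has a cover by $O(r\ln(2r)(|E|+rM)/V)$ balls of radius $r$, and a fractional cover of weight $O((|E|+rM)/V)$. The constants are absolute. For $r\le\sqrt n$, some antichains require weight $\Omega(rM/V)$. We deduce that every simple game is the intersection of $O(r^2\ln(2r)M/V)$ simple games, each defined by one polynomial inequality of degree at most $r$. In the worst case, this is optimal up to a factor $O(\ln n)$ for every fixed $r$, and up to a constant factor for $r=1$.
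\end{abstract}

\section{Introduction}

Suppose that a system must tell whether a coalition of agents can carry out a task, and that additional agents never do harm. Such a system is a \emph{simple game}. The easiest systems to store are the \emph{weighted games}, which compare the total weight of a coalition with a quota. Other games can be stored as a list of weighted games that must all be won. The length of the shortest list is the \emph{dimension}~\cite{TZ}.

Olsen~\cite{Olsen} turned the search for short lists into a covering problem: the maximal losing coalitions inside one Hamming ball of radius $1$ can be handled by one weighted game. He obtained his general bound by covering all $2^n$ coalitions. However, the maximal losing coalitions form an antichain, and he asked whether their structure allows a smaller cover.

An antichain contains only a fraction $O(1/\sqrt n)$ of the coalitions, but small size alone does not make a family easy to cover. A Hamming code is much sparser, and it needs as many balls as the whole cube.

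Our main result is that \emph{convexity} does make a family easy to cover, at every radius. Convex families include all antichains, the losing coalitions of any game, and the coalitions that win in one game and lose in another. Write $M=\binom n{\lfloor n/2\rfloor}$ and $V=\sum_{i\le r}\binom ni$. Any family $E$ needs at least $|E|/V$ balls of radius $r$. We prove that a convex family needs at most
\begin{equation}\label{eq:main}
O\left(r\ln(2r)\,\frac{|E|+rM}{V}\right)
\end{equation}
balls, uniformly for $1\le r\le n$. For fractional covers the factor $r\ln(2r)$ disappears. The term $rM$ is the price of the boundary of $E$, and we show that it cannot be reduced for $r\le\sqrt n$. In this range, the worst antichain therefore costs a fraction $\Theta(r/\sqrt n)$ of the whole cube in the fractional sense.

Balls of radius $r$ correspond to games in which groups of up to $r$ players carry weights, possibly negative. The bound (\ref{eq:main}) thus gives a trade-off between the number of games in a representation and the size of the groups. For fixed $r$, it is within a factor $O(\ln n)$ of the worst-case optimum.

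\section{Related Work}

Let $d_n$ be the largest dimension of a game with $n$ players. Taylor and Zwicker~\cite{TZ} proved $d_n\le M$. Olsen, Kurz and Molinero~\cite{OKM} proved $d_n\ge M/n$, a bound that Zuev and Trishin~\cite{ZT} had obtained in the language of linear inequalities. Olsen~\cite{Olsen} bounded $d_n$ by the size of any covering code of radius $1$, which is at least $2^n/(n+1)$.

The closest work on antichains is by Gunby, He, Narayanan and Spiro~\cite{GHNS}. For fixed $r$, they showed that an antichain with minimum distance at least $2r+1$ has $O_r(2^n/n^{r+1/2})$ members. This is a packing bound, and it follows from ours because a ball contains at most one member of such a family. In the other direction, a maximal packing only gives a cover of radius $2r$. Their proof finds many boundary pairs by deleting and adding players near a member of the antichain, and our crossing pairs build on this idea.

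For the whole cube, Krivelevich, Sudakov and Vu~\cite{KSV} constructed covers with $O(r\ln(2r)2^n/V)$ balls for fixed $r$ and large $n$. This is the case $E=2^N$ of (\ref{eq:main}). Their method goes back to Cooper, Ellis and Kahng~\cite{CEK}: cover most points at random, and patch the rest with a code on other coordinates. We use the same two stages. Our patching codes come from Pikhurko's construction of Tur\'an systems~\cite{Pik}, which builds on~\cite{LRSY}. For recent work on the densities in these unrestricted problems, see~\cite{GKPW,Density}.

Weights on small groups of players appear in the graph games of Deng and Papadimitriou~\cite{DP} and in the $k$-additive set functions of Grabisch~\cite{Grabisch}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:first} describes the covering algorithm with an example. Section~\ref{sec:details} analyses it, states the covering theorems and proves the lower bound. Section~\ref{sec:second} converts the covers into representations of games.

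\section{Preliminaries}\label{sec:prelim}

The players form the set $N=\{1,\dots,n\}$, and a coalition is a subset of $N$. We assume $1\le r\le n$ throughout. Unless $r$ is said to be fixed, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Simple Games}

\begin{definition}
A simple game divides the coalitions into winning and losing ones, so that $\emptyset$ loses, $N$ wins and every superset of a winning coalition wins.
\end{definition}

The maximal losing coalitions form an antichain $L^M$, so $|L^M|\le M$ by Sperner's theorem. We write $\Gamma(N,A)$ for the game whose losing coalitions are the subsets of members of $A$. As observed in~\cite[Lemma~1]{Olsen},
\begin{equation}\label{eq:split}
L^M=\bigcup_i A_i \quad\mbox{implies}\quad \Gamma(N,L^M)=\bigcap_i\Gamma(N,A_i)\enspace.
\end{equation}

\begin{definition}
A simple game has degree at most $r$ if there are real weights $w_T$, for $T\subseteq N$ and $|T|\le r$, such that a coalition $x$ wins exactly when $\sum_{T\subseteq x}w_T>0$. The $r$-dimension of a game is the least number of simple games of degree at most $r$ whose intersection it is. Its maximum over games with $n$ players is $d_{n,r}$.
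\end{definition}

The sum is an arbitrary polynomial of degree at most $r$ in the indicator vector of $x$. The games of degree $1$ are the weighted games, since monotonicity allows us to replace a negative weight of a player by $0$. Hence $d_{n,1}=d_n$.

\subsection{Covering Codes}

The distance $d(x,y)$ is the size of the symmetric difference of $x$ and $y$. A ball always has radius $r$, and its size is $V=V(n,r)$. We write $M_n$ for $M$ when the number of players varies. We use the following standard estimates:
\begin{align}
&\tbinom nk=\Theta(2^n/\sqrt n) &&\mbox{if } 0\le k\le n \mbox{ and } |k-n/2|\le 2\sqrt n, \label{eq:central}\\
&V\le (en/r)^r, \label{eq:V}\\
&V\le 2\tbinom nr\le 4\tbinom{n-k}{r} &&\mbox{if } r\le n/3 \mbox{ and } 0\le kr\le n/3. \label{eq:shrink}
\end{align}

\begin{definition}
For $E\subseteq 2^N$, let $K_r(E)$ be the least number of balls that cover $E$. Let $K^*_r(E)$ be the least total weight of a nonnegative weighting of the balls in which every member of $E$ lies in balls of total weight at least $1$.
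\end{definition}

In this notation, Theorem~1 of~\cite{Olsen} says that the dimension of a game is at most $K_1(L^M)$.

A \emph{packing} is a function $\mu:2^N\to\mathbb R_{\ge0}$ with mass at most $1$ on every ball. We write $\|\mu\|$ for its total mass. By linear programming duality, $K_r^*(E)$ is the largest mass of a packing supported on $E$. In particular,
$$|E|/V\le K^*_r(E)\le \min\{K_r(E),\,2^n/V\}\enspace.$$
The usual random rounding turns a fractional cover into a partial cover.

\begin{lemma}\label{lem:round}
For every family $G$ and every $t\ge1$, there are at most $2tK_r^*(G)$ balls that cover all but at most $e^{-t}|G|$ members of $G$.
\end{lemma}
\begin{proof}
We may assume $G\neq\emptyset$, so $k=K^*_r(G)\ge1$. Draw $\lceil tk\rceil\le 2tk$ balls independently, with probabilities proportional to an optimal weighting. A member of $G$ is missed with probability at most $(1-1/k)^{tk}\le e^{-t}$.
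\end{proof}

\begin{definition}
A family $E$ is convex if $u\subseteq y\subseteq v$ and $u,v\in E$ imply $y\in E$.
\end{definition}

A \emph{down-set} is closed under taking subsets, and an \emph{up-set} is closed under taking supersets. The intersection of a down-set and an up-set is convex.

One might try to cover an antichain by translating a cover of the cube at random and keeping the balls that meet the antichain. The following example shows that this is wasteful.

\begin{example}
Let $r=1$ and let $n$ be large. Give player $i$ weight $i$ for $i\le n^{1/4}$, and give the other players weight $1$. Let $A$ be the antichain of coalitions of weight $\lfloor n/2\rfloor$. By (\ref{eq:central}), each player $i\le n^{1/4}$ lies in $\Omega(M)$ members of $A$. Deleting $i$ gives coalitions of weight $\lfloor n/2\rfloor-i$, so $\Omega(n^{1/4}M)$ balls meet $A$. On average, the method keeps $\Omega(n^{1/4}M/n)$ balls, whereas (\ref{eq:main}) gives $O(M/n)$.
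\end{example}

\section{The First Upper Bound}\label{sec:first}

Fix a convex family $E$. Let $L$ be the down-set of all subsets of members of $E$. By convexity, $L\setminus E$ is also a down-set, so its complement $U$ is an up-set. We have
$$L\cup U=2^N \quad\mbox{and}\quad L\cap U=E\enspace.$$
A pair $(u,v)$ with $u\subseteq v$ \emph{crosses} if $u\in L$ and $v\in U$. Both the algorithm and its analysis rest on the next lemma.

\begin{lemma}\label{lem:key}
Let $u\subseteq y\subseteq v$. Then $(u,v)$ crosses if and only if $(u,y)$ or $(y,v)$ crosses. If $y\in E$, then $(u,v)$ crosses.
\end{lemma}
\begin{proof}
Suppose that $(u,v)$ crosses. If $y\in U$ then $(u,y)$ crosses, and if $y\in L$ then $(y,v)$ crosses. The other assertions hold because $L$ is a down-set and $U$ is an up-set.
\end{proof}

Starting from $x\in E$, we will delete some players to get $u$, add some players to get $v$, and do both to get $z$. By the lemma, $(u,z)$ or $(z,v)$ crosses. The gain is that many coalitions $x$ share one crossing pair. We cover most of these groups of coalitions by random rounding, and each remaining group fits in a single ball.

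\subsection{Input}
The input is a convex family $E$ and a radius $r$, together with two parameters $m$ and $t\ge1$. Our example has $r=m=1$ and
$$N=\{1,\dots,6\},\qquad E=\{\{i,j\}: i\le 4,\ j\ge5\}\enspace.$$
Here $L$ consists of $E$ and the coalitions of size at most $1$, and $U$ consists of the coalitions of size at least $2$.

\subsection{Step 1}
Partition $N$ into blocks $N_0,N_1,N_2$ with $|N_1|=|N_2|=m$. Write coalitions as $x=(x_0,x_1,x_2)$, where $x_i=x\cap N_i$. Choose a map $f:2^{N_1}\to2^{N_1}$ that deletes at most $r$ players from its argument, and a map $g:2^{N_2}\to2^{N_2}$ that adds at most $r$ players. Both maps should have small images. With each $x$ we associate
\begin{equation}\label{eq:square}
\begin{gathered}
u=(x_0,f(x_1),x_2),\qquad v=(x_0,x_1,g(x_2)),\\
z=(x_0,f(x_1),g(x_2))\enspace.
\end{gathered}
\end{equation}
Example: $N_1=\{5\}$ and $N_2=\{6\}$, with the constant maps $f=\emptyset$ and $g=\{6\}$.

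\subsection{Step 2}
For all $y_1\subseteq N_1$ and $y_2\subseteq N_2$, form two families of subsets of $N_0$:
\begin{align*}
G(y_1,y_2)&=\{y_0:\ (y_0,y_1,y_2)\in L,\ (y_0,y_1,g(y_2))\in U\},\\
H(y_1,y_2)&=\{y_0:\ (y_0,f(y_1),y_2)\in L,\ (y_0,y_1,y_2)\in U\}\enspace.
\end{align*}
Each is the intersection of a down-set and an up-set, so it is convex. These families need not be antichains even when $E$ is one.

Example: each of $G(\emptyset,\emptyset)$, $G(\emptyset,\{6\})$ and $H(\emptyset,\{6\})$ consists of the four singletons in $N_0$. The family $H(\{5\},\{6\})$ consists of these and $\emptyset$. The output will use only these four families.

\subsection{Step 3}
Apply Lemma~\ref{lem:round}, inside $2^{N_0}$, to each family $F$ from Step 2. Let $C(F)$ be the set of centres, and let $R(F)$ be the set of members left uncovered. Example: for all four families we can take $C(F)=\{\emptyset\}$, which leaves nothing uncovered.

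\subsection{Output}
The output consists of two kinds of centres.
\begin{itemize}
\item The \emph{main centres} are $(c,x_1,x_2)$, for all $x_1$, $x_2$ and all $c$ in $C(G(f(x_1),x_2))$ or in $C(H(x_1,g(x_2)))$.
\item The \emph{patches} are the coalitions $(y_0,y_1,y_2)$ such that either $y_1$ is in the image of $f$ and $y_0\in R(G(y_1,y_2))$, or $y_2$ is in the image of $g$ and $y_0\in R(H(y_1,y_2))$.
\end{itemize}
Example: the main centres are $\emptyset$, $\{5\}$, $\{6\}$ and $\{5,6\}$, and there are no patches.

\section{Technical Details for the First Upper Bound}\label{sec:details}

We first check that the algorithm is correct, whatever choices it makes.

\begin{lemma}\label{lem:correct}
Every $x\in E$ is within distance $r$ of a centre in the output.
\end{lemma}
\begin{proof}
Take $u,v,z$ from (\ref{eq:square}). By Lemma~\ref{lem:key}, $(u,z)$ or $(z,v)$ crosses. In the first case $x_0\in G(f(x_1),x_2)$. If Step 3 covers $x_0$ in this family, then a main centre covers $x$. Otherwise $u$ is a patch, and $d(x,u)\le r$. In the second case the same argument applies to $H(x_1,g(x_2))$ and $v$.
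\end{proof}

To bound the size of the output, we need to count crossing pairs, bound the fractional covers used in Step 3, and find good maps for Step 1.

\subsection{Counting Crossing Pairs}

Let $y^{+s}$ be obtained from $y$ by adding a uniformly random set of $s$ non-members, or all of them if there are fewer. Define $y^{-s}$ in the same way by deleting members. The next proof is Lubell's random chain argument~\cite{Lubell}.

\begin{lemma}\label{lem:cross}
For every $s\ge0$, each of the sums
$$\sum_{y\subseteq N}\Pr[(y,y^{+s})\mbox{ crosses}]\quad\mbox{and}\quad\sum_{y\subseteq N}\Pr[(y^{-s},y)\mbox{ crosses}]$$
is at most $|E|+sM$.
\end{lemma}
\begin{proof}
In the first sum, the members of $E$ contribute $|E|$, and every other nonzero term has $y\notin U$. Let $Y_0\subset\dots\subset Y_n$ be a uniformly random maximal chain. Since $U$ is an up-set, at most $s$ indices $k$ satisfy both $Y_k\notin U$ and $Y_{\min\{k+s,n\}}\in U$. Taking expectations gives
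$$\sum_{y\notin U}\Pr[y^{+s}\in U]\Big/\binom n{|y|}\le s\enspace.$$
Now use $\binom n{|y|}\le M$. The second sum is treated in the same way, with the chain reversed and $L$ in place of $U$.
\end{proof}

\subsection{Fractional Covers}

Assume for the moment that $n\ge10^4r^2$. Call $x$ \emph{central} if $\big||x|-n/2\big|\le n/(20r)$. Put
$$\ell=\lceil\sqrt r\,\rceil,\qquad I=\{2r,\dots,2r+\ell-1\}\enspace.$$
All members of $I$ are less than $3r$. Given a packing $\mu$, let $p$ be uniform in $I$ and define
$$\mu^-(y)=\sum_x\mu(x)\Pr[x^{-p}=y],\qquad \mu^+(y)=\sum_x\mu(x)\Pr[x^{+p}=y]\enspace.$$

The supersets of a central coalition fill only about a fraction $2^{-r}$ of the ball around it. A direct use of the packing condition would therefore lose a factor exponential in $r$. The next lemma avoids this loss by using second moments. Letting $p$ vary over $I$ saves a further factor $\sqrt r$.

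\begin{lemma}\label{lem:moment}
Let $n\ge 10^4r^2$, and let $\mu$ be a packing supported on central coalitions. Then $\sum_y\mu^-(y)^2$ and $\sum_y\mu^+(y)^2$ are both $O(\|\mu\|/V)$.
\end{lemma}
\begin{proof}
Taking complements exchanges the two statements, so we consider $\mu^-$. Let $\kappa(x,y)$ be the probability that independent runs of the deletion process, started at $x$ and at $y$, give the same coalition. Then
$$\sum_u\mu^-(u)^2=\sum_{x,y}\mu(x)\mu(y)\kappa(x,y)\enspace.$$
It suffices to prove $\sum_y\mu(y)\kappa(x,y)=O(1/V)$ for each central $x$.

Put $h=n/2$. For central $y$ and $p\le3r$, we have $|y|-p\ge h(1-\frac{3}{20r})$. Bernoulli's inequality then gives
\begin{equation}\label{eq:binom}
\binom{|y|}{p}\ge\frac{h^p}{2\,p!}\enspace.
\end{equation}

\emph{Case 1: $d(x,y)\le r$.} By (\ref{eq:binom}) and (\ref{eq:V}), every outcome of the process started at $y$ has probability at most
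$$\frac{2(2r)!}{h^{2r}}\le2\left(\frac{16r^2}{n^2}\right)^r\le\frac2V\enspace.$$
Thus $\kappa(x,y)\le 2/V$. These coalitions $y$ lie in one ball, so together they contribute at most $2/V$.

\emph{Case 2: $d(x,y)=j>r$.} Let $a=|x\setminus y|$ and $b=|y\setminus x|$, so $a+b=j$. A common outcome arises by deleting $i$ players from $x\cap y$, where $a+i\in I$ and $b+i\in I$. Summing over these $i\ge0$ and using (\ref{eq:binom}), we get
$$\kappa(x,y)\le\frac1{\ell^2}\sum_i\frac{\binom ni}{\binom{|x|}{a+i}\binom{|y|}{b+i}}
\le\frac4{\ell^2}\,\frac{a!\,b!}{h^j}\sum_i\frac1{i!}\left(\frac{9r^2n}{h^2}\right)^i\enspace.$$
Here $9r^2n/h^2\le1$. If the sum is not empty, then $j\le6r$ and $|a-b|\le\ell-1\le\sqrt j$. In that case (\ref{eq:central}) gives
$$\frac{a!\,b!}{h^j}=\frac{2^j}{\binom ja}\cdot\frac{j!}{n^j}\le\frac{O(\ell)}{\binom nj}\enspace.$$
Moreover, $j+2i$ lies in $J=\{4r,\dots,4r+2\ell-2\}$. Hence
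\begin{equation}\label{eq:kappa}
\kappa(x,y)\le\frac{O(1)}{\ell\binom nj}\sum_{i\ge0:\ j+2i\in J}\frac1{i!}\enspace.
\end{equation}

Let $\mu_j$ be the mass at distance $j$ from $x$, where $r<j\le6r$. A coalition at distance $j$ from $x$ lies in $\binom jr$ of the balls centred at distance $j-r$ from $x$. The packing condition therefore gives $\mu_j\binom jr\le\binom n{j-r}$. By (\ref{eq:shrink}),
$$\frac{\mu_j}{\binom nj}\le\frac1{\binom{n-j+r}{r}}\le\frac4V\enspace.$$
Now multiply (\ref{eq:kappa}) by $\mu(y)$ and sum over $y$. Each $i$ occurs for fewer than $2\ell$ values of $j$, and $\sum_i1/i!=e$. Case 2 thus contributes $O(1/V)$.
\end{proof}

\begin{theorem}\label{thm:frac}
For all $1\le r\le n$ and every convex family $E\subseteq2^N$,
$$K^*_r(E)=O\left(\frac{|E|+rM}{V}\right)\enspace.$$
\end{theorem}
\begin{proof}
If $n<10^4r^2$, then $K^*_r(E)\le2^n/V=O(rM/V)$. So assume $n\ge10^4r^2$, and let $\mu$ be a packing supported on $E$.

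We first discard the coalitions that are not central. Each of them lies in $V$ balls, and the centres $c$ of these balls satisfy $\big||c|-n/2\big|\ge n/(40r)$. The mean of $\big||c|-n/2\big|$ over the cube is at most $\sqrt n/2$. By Markov's inequality, there are at most $20r2^n/\sqrt n=O(rM)$ such centres. The discarded mass is therefore $O(rM/V)$, and we may assume that $\mu$ is supported on central members of $E$.

For $p$ uniform in $I$, define
$$\alpha(y)=\Pr[(y,y^{+p})\mbox{ crosses}],\qquad\beta(y)=\Pr[(y^{-p},y)\mbox{ crosses}]\enspace.$$
These numbers lie in $[0,1]$. By Lemma~\ref{lem:cross}, both $\sum_y\alpha(y)^2$ and $\sum_y\beta(y)^2$ are at most $|E|+3rM$.

Fix a central $x\in E$. Choose $p,q\in I$, then a $p$-set $P\subseteq x$ and a $q$-set $Q\subseteq N\setminus x$, all uniformly and independently. Put $u=x\setminus P$, $v=x\cup Q$ and $z=u\cup Q$. By Lemma~\ref{lem:key}, $(u,z)$ or $(z,v)$ crosses.

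Given $P$ and $q$, the coalition $z$ is distributed as $u^{+q}$ conditioned on avoiding $P$. The conditioning event has probability at least $1-pq/(n-|u|)\ge1/2$. Hence $\Pr[(u,z)\mbox{ crosses}\mid P]\le2\alpha(u)$. In the same way, $\Pr[(z,v)\mbox{ crosses}\mid Q]\le2\beta(v)$. It follows that
$$1\le2\,\mathbb E\,\alpha(u)+2\,\mathbb E\,\beta(v)\enspace.$$
Multiply by $\mu(x)$ and sum over $x$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} give
$$\|\mu\|\le2\sum_y\big(\mu^-(y)\alpha(y)+\mu^+(y)\beta(y)\big)=O\left(\sqrt{\frac{\|\mu\|\,(|E|+rM)}{V}}\right)\enspace.$$
Thus $\|\mu\|=O((|E|+rM)/V)$, and duality completes the proof.
\end{proof}

\subsection{The Maps in Step 1}

The following lemma is Pikhurko's recursion~\cite{Pik} with cruder constants. We include the proof because we need a bound for each individual set.

\begin{lemma}\label{lem:maps}
There is a random map $f$ on the subsets of $\{1,\dots,m\}$ that always deletes at most $r$ elements from its argument, and such that every set $u$ lies in the image of $f$ with probability at most $(12r/(|u|+r))^r$.
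\end{lemma}
\begin{proof}
For each $s\ge r$, we construct a random family $Z_s$ of $(s-r)$-sets such that every $s$-set contains a member of $Z_s$, and $\Pr[u\in Z_s]\le(12r/s)^r$ for all $u$. We then let $f(x)$ be a member of $Z_{|x|}$ inside $x$ if $|x|\ge r$, and $f(x)=\emptyset$ otherwise. This proves the lemma, whose bound is trivial for $u=\emptyset$.

For $s\le12r$, take all $(s-r)$-sets. For $s>12r$, put $a=\lfloor s/2\rfloor$ and $b=\lceil s/2\rceil$. Let $Y$ contain each $(a-r)$-set independently with probability
$$\pi=\frac{2r}{\binom ar}\le2r\left(\frac{3r}{s}\right)^r\le\frac12\left(\frac{12r}{s}\right)^r\enspace.$$
Take $Z_b$ by induction, independently of $Y$. An $(s-r)$-set belongs to $Z_s$ if one of the following holds:
\begin{enumerate}
\item Its smallest $a-r$ elements form a member of $Y$.
\item Its smallest $a$ elements contain no member of $Y$, and its other $b-r$ elements form a member of $Z_b$.
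\end{enumerate}
Split an $s$-set into its smallest $a$ elements $x'$ and the rest $x''$. If $x'$ contains some $y\in Y$, then $y\cup x''$ satisfies the first condition. Otherwise, choose $y\in Z_b$ inside $x''$. Then $x'\cup y$ satisfies the second condition. Finally,
$$\Pr[u\in Z_s]\le\pi+e^{-2r}\left(\frac{24r}{s}\right)^r\le\left(\frac{12r}{s}\right)^r\enspace.\qedhere$$
\end{proof}

\subsection{The Size of the Cover}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
For all $1\le r\le n$ and every convex family $E\subseteq2^N$,
$$K_r(E)=O\left(r\ln(2r)\,\frac{|E|+rM}{V}\right)\enspace.$$
\end{theorem}
\begin{proof}
Let $n_0$ be a large absolute constant. If $n<\max\{n_0,r^{10}\}$, apply Lemma~\ref{lem:round} with $t=1+\ln V=O(r\ln(2r))$. At most $|E|/V$ members remain, and each gets its own ball. Theorem~\ref{thm:frac} gives the result in this case.

Otherwise, run the algorithm with
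$$m=\lfloor n/(8r)\rfloor\ge n/(16r),\qquad t=r\ln(2100r)\enspace.$$
Order the players uniformly at random. Let $N_1$ consist of the first $m$ players and $N_2$ of the next $m$. Using the order, place independent copies $f$ and $f'$ of the map in Lemma~\ref{lem:maps} on $N_1$ and $N_2$. Put $g(x_2)=N_2\setminus f'(N_2\setminus x_2)$. By Lemma~\ref{lem:correct}, it suffices to bound the expected size of the output.

With $u,v,z$ as in (\ref{eq:square}), let $X^+$ count the coalitions $x\subseteq N$ for which $(x,v)$ crosses. Let $X^-$ count those for which $(u,x)$ crosses. By definition,
$$X^+=\sum_{y_1,y_2}|G(y_1,y_2)|,\qquad X^-=\sum_{y_1,y_2}|H(y_1,y_2)|\enspace.$$
The distribution of the blocks and maps is invariant under permutations of the players. So, for fixed $x$ and given $|v\setminus x|=s\le r$, the coalition $v$ is distributed as $x^{+s}$. The probability that $(x,x^{+s})$ crosses is nondecreasing in $s$. The same reasoning applies to $u$, and Lemma~\ref{lem:cross} gives
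\begin{equation}\label{eq:X}
\mathbb EX^+\le|E|+rM,\qquad \mathbb EX^-\le|E|+rM\enspace.
\end{equation}

\emph{Main centres.} By (\ref{eq:shrink}), $V(n-2m,r)\ge V/4$. Theorem~\ref{thm:frac}, applied inside $2^{N_0}$, shows that every family $F$ in Step 3 satisfies
$$|C(F)|=O\big(t(|F|+rM_{n-2m})/V\big)\enspace.$$
If $(u,z)$ or $(z,v)$ crosses, then $(u,x)$ or $(x,v)$ crosses, by two uses of Lemma~\ref{lem:key}. Therefore
$$\sum_{x_1,x_2}\big(|G(f(x_1),x_2)|+|H(x_1,g(x_2))|\big)\le2(X^++X^-)\enspace.$$
There are $2^{2m}$ pairs $(x_1,x_2)$, and $2^{2m}M_{n-2m}=O(M)$ by (\ref{eq:central}). By (\ref{eq:X}), the expected number of main centres is $O(t(|E|+rM)/V)$.

\emph{Patches.} Consider the patches that come from the families $G$. By Hoeffding's inequality, at most $2^ne^{-m/8}$ coalitions have $|y_1|<m/4$. This is at most $M/V$ when $n_0$ is large, because $m\ge n^{0.9}/16$ and $\ln(2^nV/M)=O(n^{0.1}\ln n)$.

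If $|y_1|\ge m/4$, then Lemma~\ref{lem:maps} and (\ref{eq:V}) show that $y_1$ lies in the image of $f$ with probability at most
$$\left(\frac{48r}{m}\right)^r\le\left(\frac{768r^2}{n}\right)^r\le\frac{(768er)^r}{V}\le\frac{e^t}{V}\enspace.$$
This holds conditionally on the order and on $g$, which determine the families $G$. Since $|R(G)|\le e^{-t}|G|$, the expected number of these patches is at most $\mathbb EX^+/V$. The patches from the families $H$ are symmetric, with $N_2\setminus y_2$ in place of $y_1$. Altogether, the expected number of patches is $O((|E|+rM)/V)$.
\end{proof}

\subsection{A Lower Bound}

The term $|E|/V$ is necessary for every family. We now show that the term $rM/V$ is necessary in the worst case, although an antichain has at most $M$ members.

\begin{theorem}\label{thm:lower}
For $1\le r\le\sqrt n$, there is an antichain $A\subseteq2^N$ with $K^*_r(A)=\Omega(rM/V)$.
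\end{theorem}
\begin{proof}
For $r\le7$, take all coalitions of size $\lfloor n/2\rfloor$. Now let $r\ge8$, so that $n\ge64$. Put $s=r-4$ and $\pi=1/(2V(n,s))$. By (\ref{eq:shrink}),
$$V\ge\left(\frac{n-r}{r}\right)^4\binom ns\ge\frac{n^2}{32}V(n,s),$$
and hence $\pi V\ge n$.

Let $T$ consist of the coalitions with sizes from $\lfloor n/2\rfloor$ to $\lfloor n/2\rfloor+s$. By (\ref{eq:central}), $|T|=\Omega(rM)$. Select each member of $T$ independently with probability $\pi$. Let $A$ consist of the selected coalitions that have no other selected coalition within distance $s$. Comparable members of $T$ are within distance $s$, so $A$ is an antichain. A union bound gives $\mathbb E|A|\ge\pi|T|/2$.

By Chernoff's bound, a given ball contains more than $6\pi V$ selected coalitions with probability at most $2^{-6\pi V}$. The probability that some ball does so is at most $2^{-5n}$, and these outcomes contribute at most $2^{-4n}\le\pi|T|/4$ to $\mathbb E|A|$. So there is an outcome with $|A|\ge\pi|T|/4$ and at most $6\pi V$ members of $A$ in every ball. Giving each member mass $1/(6\pi V)$ yields a packing of mass at least $|T|/(24V)$.
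\end{proof}

Together with Sperner's theorem, the three theorems answer the covering question of~\cite{Olsen}.

\begin{corollary}\label{cor:anti}
Let $1\le r\le\sqrt n$. The maximum of $K^*_r(A)$ over all antichains $A$ is $\Theta(rM/V)$. The maximum of $K_r(A)$ lies between $\Omega(rM/V)$ and $O(r^2\ln(2r)M/V)$. For fixed $r$, both maxima are $\Theta(2^n/n^{r+1/2})$.
\end{corollary}

If $A$ has minimum distance at least $2r+1$, then $|A|=K^*_r(A)$. For $r\le\sqrt n$, such an antichain therefore has $O(r\cdot r!\,M/n^r)$ members. The proof in~\cite{GHNS} gives a coefficient of order $r(2r)^{3r}$ in place of $r\cdot r!$, for fixed $r$ and large $n$.

\section{The Second Upper Bound}\label{sec:second}

We return to simple games. Lemma~2 of~\cite{Olsen} turns a ball of radius $1$ into a weighted game. Here is its counterpart for larger balls.

\begin{lemma}\label{lem:degree}
Let $A$ be a nonempty set of maximal losing coalitions, all within distance $r$ of a coalition $c$. Then $\Gamma(N,A)$ is the intersection of at most two simple games of degree at most $r$.
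\end{lemma}
\begin{proof}
Write each member of $A$ as $(c\setminus P)\cup Q$, where $P\subseteq c$, $Q\subseteq N\setminus c$ and $|P|+|Q|\le r$. A coalition $x$ is a subset of this member exactly when $x\cap P=\emptyset$ and $x\setminus c\subseteq Q$. By (\ref{eq:split}), it suffices to show that the degree is at most $r$ in each of the following cases. We write $[\,\cdot\,]$ for an indicator.

\emph{Case 1: every member has $P=\emptyset$.} Let $T$ range over the subsets of $N\setminus c$ of size at most $r$ that are contained in none of the sets $Q$. Put
$$\phi(x)=|x\setminus c|-r+(r+1)\sum_T[T\subseteq x]\enspace.$$
If $x$ loses, then $|x\setminus c|\le r$ and the sum vanishes, so $\phi(x)\le0$. If $x$ wins, then either $|x\setminus c|>r$ or $T=x\setminus c$ occurs in the sum. In both situations $\phi(x)>0$.

\emph{Case 2: every member has $P\neq\emptyset$.} Now $|Q|\le r-1$ for every member. For $T\subseteq N\setminus c$ with $|T|\le r$, put
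$$\psi_T(x)=1-2\sum_{(P,Q):\ T\subseteq Q}[x\cap P=\emptyset]\enspace.$$
This is an odd integer, and it equals $1$ when $|T|=r$. For a large number $B$, define
$$\phi(x)=\sum_TB^{|T|}\,[T\subseteq x]\,\psi_T(x)\enspace.$$
The degree of $\phi$ is at most $r$, because $T\subseteq Q$ implies $|T|+|P|\le r$. If $|x\setminus c|>r$, then $x$ wins, and the terms with $|T|=r$ make $\phi(x)$ positive. Otherwise, $\phi(x)$ has the sign of $\psi_{x\setminus c}(x)$, which is negative exactly when $x$ loses.
\end{proof}

\begin{theorem}\label{thm:games}
For all $n\ge2$ and $1\le r\le n$,
$$\frac{M}{40\,V\log_2V}\le d_{n,r}=O\left(r^2\ln(2r)\,\frac MV\right)\enspace.$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:degree} and (\ref{eq:split}), the $r$-dimension of a game is at most $2K_r(L^M)$. Theorem~\ref{thm:main} gives the upper bound.

The lower bound is a standard use of Chow's uniqueness argument~\cite{Chow}. See~\cite{ZL} for bounds on random functions in the linear case. Let $D$ consist of the coalitions of size $\lfloor n/2\rfloor$. Call $S\subseteq D$ a \emph{cut} if $S=\{x\in D:\phi(x)\le0\}$ for a polynomial $\phi$ of degree at most $r$.

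A cut is determined by the $V$ numbers $|\{x\in S:T\subseteq x\}|$ with $|T|\le r$. Indeed, if $S'\subseteq D$ has the same numbers, then $|S'|=|S|$ and
$$\sum_{x\in S'\setminus S}\phi(x)=\sum_{x\in S\setminus S'}\phi(x)\le0\enspace.$$
Every term on the left is positive, so $S'=S$. Hence there are at most $(s+1)^V$ cuts of size $s$.

Choose $F\subseteq D$ uniformly at random, and put $s_0=20V\log_2V$. Since $V\ge3$, the probability that $F$ contains a cut of size at least $s_0$ is at most
$$\sum_{s\ge s_0}(s+1)^V2^{-s}\le\sum_{s\ge s_0}2^{-s/2}<\frac12\enspace.$$
So some $F$ with $|F|\ge M/2$ contains no such cut. Consider the game whose losing coalitions are the members of $F$ and all coalitions of size less than $\lfloor n/2\rfloor$. If it is the intersection of $k$ games of degree at most $r$, then $F$ is the union of $k$ cuts. Thus $k\ge M/(2s_0)$.
\end{proof}

For $r=1$, the lower bound $d_n\ge M/n$ of~\cite{OKM,ZT} has no logarithm.

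\begin{corollary}
For fixed $r\ge2$, the number $d_{n,r}$ lies between $\Omega(2^n/(n^{r+1/2}\ln n))$ and $O(2^n/n^{r+1/2})$. Moreover, $d_n=\Theta(2^n/n^{3/2})$.
\end{corollary}

\section{Conclusion}

Every convex family with at least $rM$ members can be covered within a factor $O(r\ln(2r))$ of its volume bound, and fractionally within a constant factor. For the maximal losing coalitions of a game and $r\le\sqrt n$, the worst-case fractional cost compares with that of the whole cube as follows:
$$\frac{2^n}{V}\ \longrightarrow\ \Theta\left(\frac{r}{\sqrt n}\cdot\frac{2^n}{V}\right)\enspace.$$

Two gaps remain. First, our upper and lower bounds for integral covers differ by a factor $O(r\ln(2r))$. It comes from the parameter $t$ in Step 3, and we do not know whether it is needed. Second, for fixed $r\ge2$, our bounds on $d_{n,r}$ differ by a factor $O(\ln n)$. By Theorem~\ref{thm:lower}, a better cover of $L^M$ cannot remove this factor. Either the counting bound can be improved, or there are decompositions that do better than Hamming balls of radius $r$.

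\begin{thebibliography}{99}

\bibitem{Chow} C.~K. Chow. On the characterization of threshold functions. In \emph{Proc. Symposium on Switching Circuit Theory and Logical Design}, pages 34--38, 1961.

\bibitem{CEK} J.~N. Cooper, R.~B. Ellis and A.~B. Kahng. Asymmetric binary covering codes. \emph{J. Combin. Theory Ser. A}, 100:232--249, 2002.

\bibitem{DP} X.~Deng and C.~H. Papadimitriou. On the complexity of cooperative solution concepts. \emph{Math. Oper. Res.}, 19:257--266, 1994.

\bibitem{GKPW} J.~Gao, P.~Kuang, O.~Pikhurko and Y.~Wang. An improved bound on the minimum size of Tur\'an $(r+1,r)$-systems. arXiv:2608.23967.

\bibitem{Grabisch} M.~Grabisch. $k$-order additive discrete fuzzy measures and their representation. \emph{Fuzzy Sets and Systems}, 92:167--189, 1997.

\bibitem{GHNS} B.~Gunby, X.~He, B.~Narayanan and S.~Spiro. Antichain codes. arXiv:2212.08406.

\bibitem{KSV} M.~Krivelevich, B.~Sudakov and V.~H. Vu. Covering codes with improved density. \emph{IEEE Trans. Inform. Theory}, 49:1812--1815, 2003.

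\bibitem{LRSY} A.~Lenz, C.~Rashtchian, P.~H. Siegel and E.~Yaakobi. Covering codes using insertions or deletions. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

\bibitem{Lubell} D.~Lubell. A short proof of Sperner's lemma. \emph{J. Combin. Theory}, 1:299, 1966.

\bibitem{Olsen} M.~Olsen. On covering codes and upper bounds for the dimension of simple games. arXiv:1609.04960.

\bibitem{OKM} M.~Olsen, S.~Kurz and X.~Molinero. On the construction of high dimensional simple games. arXiv:1602.01581.

\bibitem{Pik} O.~Pikhurko. Constructions of Tur\'an systems that are tight up to a multiplicative constant. \emph{Adv. Math.}, 2025.

\bibitem{TZ} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\bibitem{Density} \emph{The minimum density of binary covering codes}. Preprint, arXiv:2612.45940.

\bibitem{ZL} Yu.~A. Zuev and L.~I. Lipkin. Estimating the efficiency of threshold representations of Boolean functions. \emph{Cybernetics}, 24, 1988.

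\bibitem{ZT} Yu.~A. Zuev and V.~N. Trishin. Lower bound for the number of inequalities representing a monotone Boolean function of $n$ variables. \emph{U.S.S.R. Comput. Math. Math. Phys.}, 23(3):155--156, 1983.

\end{thebibliography}

\end{document}
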